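# A Nonmonotone Trust Region Algorithm Whose Bounded Iterates Converge for Analytic Problems without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a trust region algorithm for equality constrained optimization that compares each trial point with a weighted average of earlier values of Fletcher's penalty function. For a method of this kind, Yu and Yu obtained stationarity along a subsequence when the constraint gradients are linearly independent. We give a modified method that doubles the penalty parameter $\sigma$ whenever the gradient of the penalty function is shorter than $\sigma^{1/2}$ times the constraint violation. Suppose that the iterates and trial points are bounded, the model Hessians are $O(\sigma)$, and the problem functions are analytic, or $C^2$ and semialgebraic. We prove that the whole sequence converges along a path of finite length. Its limit either is an infeasible stationary point of the constraint violation or satisfies the approximate KKT condition. No constraint qualification is needed, and $\sigma$ may tend to infinity. Polynomial examples show that the theorem fails if $1/2$ is replaced by any other nonnegative exponent.

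## 1. Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. We write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$, and $V=\|c\|^2$. The orthogonal projector onto the null space of $A(x)^T$ is denoted by $Z(x)$, and a subscript $k$ indicates evaluation at the $k$th iterate.

Trust region methods for (1) usually judge a step by a penalty function. For example, Powell and Yuan [1] used the differentiable exact penalty of Fletcher [2]. Nonmonotone rules, which began with Grippo, Lampariello, and Lucidi [3], let the merit function rise occasionally. Zhang and Hager [4] based such a rule on an average of past values, and Mo, Liu, and Yan [5] carried it over to trust regions. Yu and Yu [6] then applied the average to Fletcher's function. Their main result [6, Theorem 11] states that

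$$\liminf_{k\to\infty}\big(\|Z_kg_k\|+\|c_k\|\big)=0 \tag{2}$$

if the model Hessians are bounded and the iterates and trial points lie in a compact set on which $A$ has full column rank.

This theorem excludes degenerate constraints, and it does not say whether the iterates converge. Each limitation has been studied for other methods.

Full rank is still assumed in recent analyses such as [7, 8]. It has been relaxed to constant rank in [9] and to an inequality $\|Ac\|\ge\kappa\|c\|$ in [10]. Without regularity, El-Alem [11] obtained generalized stationarity along subsequences of trust region iterates. Andreani, Martínez, and Svaiter [12] used a Łojasiewicz inequality for $V$ to obtain a strong approximate KKT condition at feasible accumulation points of augmented Lagrangian methods. Stabilized SQP methods [13] converge locally without a rank condition, but they require multipliers and second-order assumptions.

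Convergence of the whole sequence was proved for analytic unconstrained problems by Absil, Mahony, and Andrews [14]. For averaged nonmonotone methods with a fixed objective, it was proved by Qian, Tao, Pan, and Qi [15] and by Kanzow and Lehmann [16, 17]. For nonlinear constraints, the results closest to ours are those of Bolte and Pauwels [18] and of Bolte, Sabach, and Teboulle [19]. Both use a regularity condition to make the penalty parameter eventually constant, and then apply the Kurdyka–Łojasiewicz inequality to one fixed function.

That argument is unavailable when the penalty parameter tends to infinity, which must be expected if the limit has no Lagrange multiplier. In this paper we remove both limitations together. We know of no earlier theorem giving convergence of all iterates of a penalty-based method on general nonconvex analytic problems without a constraint qualification, a second-order condition, or a bound on the multipliers or the penalty parameter.

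To describe the method, we define for $\sigma\ge1$

$$H(x,\sigma)=A^TA+\big(\max\{0,\sigma^{-1/16}-\det(A^TA)\}\big)^2I,\qquad \lambda(x,\sigma)=-H^{-1}A^Tg, \tag{3}$$

$$\psi(x,\sigma)=f(x)+\lambda(x,\sigma)^Tc(x)+\sigma\|c(x)\|^2. \tag{4}$$

The matrix $H$ is always positive definite, so $\psi$ is $C^1$ in $(x,\sigma)$. Wherever $\det(A^TA)\ge\sigma^{-1/16}$, $\lambda$ is the least squares multiplier and $\psi$ is Fletcher's function. Other regularizations of this multiplier appear in [20, 21].

The symbol $\nabla$ always refers to $x$. We put $\psi_k=\psi(x_k,\sigma_k)$ and $G_k=\nabla\psi(x_k,\sigma_k)$. As in [4, 6], the reference value is updated by

$$Q_{k+1}=\eta_kQ_k+1,\qquad F_{k+1}=\frac{\eta_kQ_kF_k+\psi_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{5}$$

The penalty parameter is doubled when

$$\|G_k\|<\sigma_k^{1/2}\|c_k\|. \tag{6}$$

Automatic tests of this general kind go back to Mukai and Polak [22]. The exponent in (6) is essential here. On the set where (6) fails, and for analytic or semialgebraic data, we show that $\psi$ satisfies a Łojasiewicz inequality *with constants independent of $\sigma$*.

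Section 2 states the algorithm, and Section 3 proves its convergence, with Theorem 10 as the main result. Section 4 shows by examples that the exponent in (6) cannot be changed. Section 5 concludes.

## 2. Algorithm

A point $x$ is *stationary* for (1) if $\|Z(x)g(x)\|+\|c(x)\|=0$. Since $\|Zg\|=\min_\lambda\|g+A\lambda\|$, this is the KKT condition, whatever the rank of $A$.

Given a symmetric matrix $B_k$, the predicted reduction for a step $d_k$ is

$$\mathrm{Pred}_k=-G_k^Td_k-\tfrac12d_k^TB_kd_k. \tag{7}$$

We allow any trial step that satisfies

$$\|d_k\|\le\Delta_k,\qquad \mathrm{Pred}_k\ge\beta\|G_k\|\min\Big\{\Delta_k,\frac{\|G_k\|}{1+\|B_k\|}\Big\}, \tag{8}$$

where $0<\beta\le1/2$. The Cauchy point and the exact solution of the trust region subproblem both qualify. With $0<\gamma\le\beta/2$, the nonmonotone ratio is

$$\mathrm{Nr}_k=\frac{F_k-\psi(x_k+d_k,\sigma_k)}{R_k},\qquad R_k=\max\big\{\mathrm{Pred}_k,\ \gamma\|d_k\|(\|G_k\|+\|d_k\|)\big\}. \tag{9}$$

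The second term in $R_k$ imposes a version of the strong descent condition of [14]. We include it because (8) allows long steps in directions along which $\psi$ and the model are constant.

**Algorithm 1.**

*Step 0.* Choose $x_0$, $\Delta_0>0$, $\sigma_0\ge1$, $\mu\in(0,1)$, $0<\nu_1<\nu_2<1\le\nu_3$, and $\beta,\gamma,\eta_{\max}$ as above. Put $F_0=\psi_0$, $Q_0=1$, and $k=0$.

*Step 1.* Stop if $x_k$ is stationary.

*Step 2.* If (6) holds, put $x_{k+1}=x_k$, $\sigma_{k+1}=2\sigma_k$, $\Delta_{k+1}=\Delta_k$, $F_{k+1}=\psi_{k+1}$, and $Q_{k+1}=1$, and go to Step 6.

*Step 3.* Choose $B_k$, find $d_k$ satisfying (8), and compute $\mathrm{Nr}_k$.

*Step 4.* If $\mathrm{Nr}_k\ge\mu$, put $x_{k+1}=x_k+d_k$ and choose $\Delta_{k+1}\in[\Delta_k,\nu_3\Delta_k]$. Otherwise put $x_{k+1}=x_k$ and choose $\Delta_{k+1}\in[\nu_1\|d_k\|,\nu_2\Delta_k]$.

*Step 5.* Put $\sigma_{k+1}=\sigma_k$, choose $\eta_k$, and apply (5).

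*Step 6.* Increase $k$ by one and return to Step 1.

If $G_k=0$ and (6) fails, then $c_k=0$ and $g_k+A_k\lambda_k=0$, so the algorithm has already stopped. Hence $\mathrm{Pred}_k>0$ in Step 3, and every iteration is well defined.

Algorithm 1 is a modification of the method in [6], whose step and multiplier are undefined when $A_k$ loses rank. Besides using (3), (6), and (9), it takes its step from a model of $\psi$, whose gradient involves second derivatives of $f$ and $c$. It also restarts the average in Step 2, because an increase of $\sigma$ could otherwise destroy the inequality $\psi_k\le F_k$.

## 3. Global Convergence

We suppose that the algorithm does not stop.

*Assumptions*

(A1) All points $x_k$ and $x_k+d_k$ lie in a compact set $\Omega$, which we take to be a closed ball.

(A2) There is a constant $M$ such that $\|B_k\|\le M\sigma_k$ whenever Step 3 is executed.

(A3) The graphs of $f$ and $c$ over $\Omega$ are subanalytic.

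Assumption (A3) holds if $f$ and $c$ are real analytic or semialgebraic. It takes the place of the rank assumption in [6] and is not used before Lemma 7. Assumption (A2) permits, for example, a bounded approximation of the Hessian of the Lagrangian plus $2\sigma_kA_kA_k^T$.

Let $\mathcal P$ be the set of iterations at which (6) holds. Let $\mathcal I$ and $\mathcal J$ be the sets of iterations with accepted and rejected steps, respectively. The letter $C$ denotes positive constants, independent of $x$, $\sigma$, and $k$, that may change from line to line.

Two elementary facts are used repeatedly. First, $\sum_{k\in\mathcal P}\sigma_k^{-b}<\infty$ for every $b>0$. Second, if a real sequence is bounded below and its increases have a finite sum, then it has finite total variation and converges.

**Lemma 2.** *Put $\hat\lambda=\lambda+2\sigma c$. On $\Omega\times[1,\infty)$ we have*

$$\|\lambda\|+\|\nabla\lambda\|+\sigma\|\partial_\sigma\lambda\|\le C\sigma^{1/4}, \tag{10}$$

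$$\|\nabla\psi-g-A\hat\lambda\|\le C\sigma^{1/4}\|c\|, \tag{11}$$

$$\|\nabla\psi-\sigma\nabla V\|\le C(1+\sigma^{1/4}\|c\|), \tag{12}$$

$$|\partial_\sigma\psi-V|\le C\sigma^{-3/4}\|c\|, \tag{13}$$

$$|\psi/\sigma-V|+\|\nabla\psi/\sigma-\nabla V\|\le C\sigma^{-3/4}. \tag{14}$$

*Proof.* If $\det(A^TA)\ge\sigma^{-1/16}/2$, the smallest eigenvalue of $A^TA$ is at least $\sigma^{-1/16}/C$, because $A$ is bounded. Otherwise the coefficient of $I$ in (3) is at least $\sigma^{-1/8}/4$. In both cases $\|H^{-1}\|\le C\sigma^{1/8}$. The $x$-derivatives of $H$ and the matrix $\sigma\partial_\sigma H$ are bounded, so differentiating (3) gives (10).

The eigenvalues of $AH^{-1}A^T$ lie in $[0,1]$, so $\|A\lambda\|\le\|g\|$. The remaining estimates now follow from (4) and

$$\nabla\psi=g+A\lambda+(\nabla\lambda)c+2\sigma Ac,\qquad \partial_\sigma\psi=V+(\partial_\sigma\lambda)^Tc.\qquad\square$$

**Lemma 3.** *We have $\psi_k\le F_k$ for all $k$. For $k\notin\mathcal P$,*

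$$F_k-F_{k+1}\ge(1-\eta_{\max})(F_k-\psi_{k+1})\ge0. \tag{15}$$

*For $k\in\mathcal I$, with $a=(1-\eta_{\max})\mu\gamma$,*

$$F_k-F_{k+1}\ge(1-\eta_{\max})\mu R_k\ge a\|d_k\|(\|G_k\|+\|d_k\|). \tag{16}$$

*Proof.* We have $\psi_k=F_k$ initially and after every iteration in $\mathcal P$. Suppose that $\psi_k\le F_k$ and $k\notin\mathcal P$. Then $\psi_{k+1}\le F_k-\mu R_k$ if $k\in\mathcal I$, and $\psi_{k+1}=\psi_k\le F_k$ if $k\in\mathcal J$. By (5),

$$F_k-F_{k+1}=\frac{F_k-\psi_{k+1}}{Q_{k+1}},\qquad 1\le Q_{k+1}\le\frac1{1-\eta_{\max}}.$$

This gives $\psi_{k+1}\le F_{k+1}$, (15), and (16). $\square$

Define $\Phi_k=\psi(\cdot,\sigma_k)/\sigma_k$. Let $\Phi_\infty$ be the last of these functions if $\mathcal P$ is finite, and let $\Phi_\infty=V$ otherwise. By (14), $\Phi_k\to\Phi_\infty$ and $\nabla\Phi_k\to\nabla\Phi_\infty$ uniformly on $\Omega$. In particular, the gradients $\nabla\Phi_k$ have a common modulus of continuity $\omega$ there.

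**Lemma 4.** *Under (A1) and (A2), for every $\varepsilon>0$ there is $\delta>0$ such that $\|d_k\|\ge\delta$ whenever $k\in\mathcal J$ and $\|G_k\|\ge\varepsilon\sigma_k$.*

*Proof.* Suppose that $\|G_k\|\ge\varepsilon\sigma_k$ and $\|d_k\|\le\varepsilon/(1+M)$. Then $\|d_k\|\le\|G_k\|/(1+\|B_k\|)$. By (8) and $\gamma\le\beta/2$,

$$R_k=\mathrm{Pred}_k\ge\beta\|G_k\|\|d_k\|\ge\beta\varepsilon\sigma_k\|d_k\|.$$

Moreover,

$$|\psi_k-\psi(x_k+d_k,\sigma_k)-\mathrm{Pred}_k|\le\sigma_k\|d_k\|\big(\omega(\|d_k\|)+\tfrac12M\|d_k\|\big).$$

The right side is at most $(1-\mu)\mathrm{Pred}_k$ once $\|d_k\|$ is below a threshold independent of $k$. Since $F_k\ge\psi_k$, such a step is accepted. $\square$

**Theorem 5.** *Under (A1) and (A2), $V(x_k)$ has a limit $V_*$, and $A_kc_k\to0$. If $\mathcal P$ is finite, then $G_k\to0$, $c_k\to0$, and every accumulation point is stationary.*

*Proof.* The sequence $e_k=F_k/\sigma_k\ge\Phi_k(x_k)$ is bounded below. It does not increase for $k\notin\mathcal P$. For $k\in\mathcal P$, (14) gives

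$$e_{k+1}=\Phi_{k+1}(x_k)\le\Phi_k(x_k)+C\sigma_k^{-3/4}\le e_k+C\sigma_k^{-3/4}.$$

Hence $\{e_k\}$ has finite total variation. By Step 2 and (15),

$$0\le e_{k+1}-\Phi_{k+1}(x_{k+1})\le\frac{|e_k-e_{k+1}|}{1-\eta_{\max}},$$

so $\Phi_\infty(x_k)$ converges. By (16),

$$\sum_{k\in\mathcal I}R_k/\sigma_k<\infty. \tag{17}$$

Suppose that $\nabla\Phi_\infty(\bar x)\ne0$ at an accumulation point $\bar x$. There are $\varepsilon>0$ and a ball $U$ centered at $\bar x$ such that $\|G_k\|\ge\varepsilon\sigma_k$ for all large $k$ with $x_k\in U$. By (9) and (17), the steps accepted from points of $U$ have finite total length. Since the iterates return arbitrarily close to $\bar x$, they eventually remain in $U$.

For $k\in\mathcal P$ we have $\|G_k\|\le C\sigma_k^{1/2}$, so $\mathcal P$ must then be finite. By Lemma 4 and Step 4, $\Delta_k$ is bounded away from zero. By (8), so is $R_k/\sigma_k$ for large $k$, and (17) shows that $\mathcal I$ is finite. All later steps are therefore rejected, which forces $\Delta_k\to0$. This contradiction proves that $\nabla\Phi_\infty(x_k)\to0$.

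If $\mathcal P$ is infinite, then $\Phi_\infty=V$, and the proof is complete. Otherwise $G_k\to0$, and $\|c_k\|\le\|G_k\|$ for large $k$ because (6) fails. Every accumulation point then satisfies $c=0$ and $g+A\lambda=0$, with the final value of $\sigma$. $\square$

Under the rank assumption of [6], we already obtain (2) with a full limit.

**Theorem 6.** *Let (A1) and (A2) hold, and let $A$ have full column rank at every accumulation point. Then $\sigma_k$ is eventually constant and*

$$\lim_{k\to\infty}\big(\|Z_kg_k\|+\|c_k\|\big)=0.$$

*Proof.* Suppose that $\mathcal P$ is infinite, and let $\bar x$ be an accumulation point of $\{x_k\}_{k\in\mathcal P}$. On a fixed neighborhood of $\bar x$ and for all large $\sigma$, the matrix $H$ equals $A^TA$ and is uniformly positive definite. There $A^T(g+A\lambda)=0$, so

$$A^T\nabla\psi=2\sigma A^TAc+A^T(\nabla\lambda)c.$$

By (10), $\|\nabla\psi\|\ge(\sigma/C-C\sigma^{1/4})\|c\|\ge\sigma^{1/2}\|c\|$ for large $\sigma$, contrary to (6). Thus $\mathcal P$ is finite. The limit follows from Theorem 5 and (11). $\square$

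We now turn to arbitrary constraints. We use the following standard properties of globally subanalytic sets and maps, which we call *definable* [23, 24].

- Semialgebraic sets and compact subanalytic sets are definable. Definability is preserved by finite unions, complements, products, projections, compositions, infima, and differentiation.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,r)$ is given, for small $t>0$, by a convergent Puiseux series $\sum_{j\ge j_0}a_jt^{j/l}$, where $j_0$ and $l\ge1$ are integers.

Under (A3), both $\psi$ and $\nabla\psi$ are definable on $\Omega\times[1,\infty)$. So is the set

$$D=\{(x,\sigma)\in\Omega\times[1,\infty):\ \|\nabla\psi(x,\sigma)\|\ge\sigma^{1/2}\|c(x)\|\},$$

which contains $(x_k,\sigma_k)$ for every $k\notin\mathcal P$.

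In the next lemma, (18) is the classical Łojasiewicz inequality, and (19) is the uniform inequality on which our result rests. The device of following a curve of nearly minimal gradients is taken from Kurdyka [25].

**Lemma 7.** *Let (A3) hold and let $v\in\mathbb R$. There are $\kappa,r>0$ and $\theta\in[1/2,1)$ such that*

$$\|\nabla V(x)\|\ge\kappa|V(x)-v|^\theta\quad\text{if }x\in\Omega,\ |V(x)-v|\le r, \tag{18}$$

$$\|\nabla\psi(x,\sigma)\|\ge\kappa|\psi(x,\sigma)-v|^\theta\quad\text{if }(x,\sigma)\in D,\ |\psi(x,\sigma)-v|\le r. \tag{19}$$

*Proof.* We prove (19). Let $D_t=\{(x,\sigma)\in D:|\psi-v|=t\}$. Either $D_t$ is empty for all small $t>0$, and there is nothing to prove, or it is nonempty for all small $t>0$.

In the second case, let $\ell(t)=\inf_{D_t}\|\nabla\psi\|$. Choose a definable curve $(x(t),\sigma(t))\in D_t$ such that

$$\Gamma(t):=\|\nabla\psi(x(t),\sigma(t))\|\le\ell(t)+t.$$

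For small $t$ the curve is $C^1$, and $\psi-v$ has constant sign along it. The functions $x(t)$ and $\sigma(t)^{-1/4}$ are bounded, so their Puiseux series contain no negative powers. Also, $\sigma(t)$ has a nonzero Puiseux series. Hence, for some $\alpha\in(0,1/2]$,

$$\|x'(t)\|+\sigma(t)^{-5/4}|\sigma'(t)|\le Ct^{\alpha-1},\qquad \frac{|\sigma'(t)|}{\sigma(t)}\le\frac Ct.$$

Since the curve lies in $D$, we have $\|c\|\le\sigma^{-1/2}\Gamma$ along it. Thus (13) gives

$$|\partial_\sigma\psi|\le\Gamma^2/\sigma+C\sigma^{-5/4}\Gamma.$$

The chain rule now yields

$$1=\Big|\frac{d}{dt}\psi(x(t),\sigma(t))\Big|\le C\big(\Gamma t^{\alpha-1}+\Gamma^2t^{-1}\big)\le C\big(\Gamma t^{\alpha-1}+(\Gamma t^{\alpha-1})^2\big).$$

Therefore $\Gamma(t)\ge2\kappa t^{1-\alpha}$ for some $\kappa>0$, and $\ell(t)\ge\kappa t^{1-\alpha}$ for small $t$. This is (19) with $\theta=1-\alpha$.

The same argument for $V$ on $\Omega$, without the variable $\sigma$, proves (18). Taking $r\le1$, the smaller constants, and the larger exponent gives both inequalities together. $\square$

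We next bound the change in $\psi$ caused by a penalty update. This use of (18) follows an idea in [12]. Put $w_k=\sigma_k^{1/2}\|c_k\|$.

**Lemma 8.** *Let (A1)–(A3) hold and let $V_*=0$. There is $b>0$ such that*

$$w_k\le C\sigma_k^{-b},\qquad F_{k+1}\le F_k+C\sigma_k^{-b}\qquad(k\in\mathcal P). \tag{20}$$

*Proof.* It suffices to consider infinite $\mathcal P$ and large $k\in\mathcal P$. Since $V(x_k)=w_k^2/\sigma_k$, inequalities (18) with $v=0$, (12), and (6) give

$$\kappa\sigma_k^{1-\theta}w_k^{2\theta}\le\sigma_k\|\nabla V(x_k)\|\le C(1+w_k).$$

As $2\theta\ge1$, this excludes $w_k\ge1$ when $\sigma_k$ is large. Hence $w_k\le C\sigma_k^{-b}$ with $b=(1-\theta)/(2\theta)$. Integrating (13) over $[\sigma_k,2\sigma_k]$, we obtain

$$F_{k+1}=\psi(x_k,2\sigma_k)\le\psi_k+w_k^2+Cw_k\le F_k+C\sigma_k^{-b}.\qquad\square$$

**Theorem 9.** *Under (A1)–(A3),*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty.$$

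*Proof.* We distinguish two cases.

*Case 1 ($V_*=0$).* By (10), $F_k\ge\psi_k\ge\min_\Omega f-Cw_k+w_k^2$, so $\{F_k\}$ is bounded below. By (15) and (20), it converges to some $v$. Take $\kappa,r,\theta$ from Lemma 7 for this $v$, and put

$$\varphi(t)=\operatorname{sign}(t)|t|^{1-\theta},\qquad \varphi_k=\varphi(F_k-v).$$

Both signs are needed, because penalty updates allow $F_k$ to lie below its limit. The function $\varphi$ is increasing, and $\varphi(t+h)-\varphi(t)\le2h^{1-\theta}$ for $h\ge0$. By (15) and (20), the increases of the bounded sequence $\{\varphi_k\}$ have a finite sum. Hence

$$\sum_k|\varphi_k-\varphi_{k+1}|<\infty. \tag{21}$$

Fix a large $k\in\mathcal I$. Let $F'=F_k$ if $k-1\in\mathcal P$, and let $F'=F_{k-1}$ otherwise. Put

$$h=F'-F_{k+1},\qquad t=|F_k-v|.$$

We have $F_{k+1}<F_k\le F'$, and we may assume that $h\le1$ and $3t/2\le r$. By Step 2 and Lemma 3,

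$$0\le F_k-\psi_k\le\frac{h}{1-\eta_{\max}},\qquad a\|d_k\|(\|G_k\|+\|d_k\|)\le h. \tag{22}$$

We claim that

$$\|d_k\|\le\frac{Ch}{(t+h)^\theta}. \tag{23}$$

If $h\ge(1-\eta_{\max})t/2$, then $t+h\le Ch$. By (22), $\|d_k\|\le(h/a)^{1/2}\le Ch^{1-\theta}$, which gives (23).

If $h<(1-\eta_{\max})t/2$, then (22) gives

$$(t+h)/3\le t/2\le|\psi_k-v|\le3t/2\le r.$$

Since $(x_k,\sigma_k)\in D$, inequality (19) yields $\|G_k\|\ge\kappa((t+h)/3)^\theta$. Then (23) follows from $a\|d_k\|\|G_k\|\le h$.

The interval $[F_{k+1}-v,F'-v]$ has length $h$ and lies in $[-(t+h),t+h]$. Integrating $\varphi'$ over it gives

$$\frac{(1-\theta)h}{(t+h)^\theta}\le\varphi(F'-v)-\varphi_{k+1}\le|\varphi_{k-1}-\varphi_k|+|\varphi_k-\varphi_{k+1}|.$$

Together with (21) and (23), this proves that $\sum_{k\in\mathcal I}\|d_k\|<\infty$.

*Case 2 ($V_*>0$).* By Theorem 5, $\mathcal P$ is infinite. For $k\in\mathcal P$, (6) and (14) give $\|\nabla V(x_k)\|\le C\sigma_k^{-1/2}$. Applying (18) with $v=V_*$, we obtain $|V(x_k)-V_*|\le C\sigma_k^{-1/(2\theta)}$ for large $k\in\mathcal P$.

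Define $b>0$ by $1/2+b=\min\{3/4,1/(2\theta)\}$. By (14), for these $k$,

$$|\Phi_k(x_k)-V_*|+|\Phi_{k+1}(x_k)-V_*|\le C\sigma_k^{-1/2-b}. \tag{24}$$

Let $j<l$ be large consecutive elements of $\mathcal P$, and put $\sigma=\sigma_l=2\sigma_j$. For $j<k<l$ the test (6) fails, so $\|G_k\|\ge(\sigma V_*/2)^{1/2}$. Lemma 3 and (24) give

$$a(\sigma V_*/2)^{1/2}\sum_{j<k<l}\|x_{k+1}-x_k\|\le F_{j+1}-F_l\le\psi_{j+1}-\psi_l\le C\sigma^{1/2-b}.$$

The path between the two updates therefore has length at most $C\sigma_l^{-b}$. These bounds are summable over $l\in\mathcal P$. $\square$

We can now state the main result.

**Theorem 10.** *Under (A1)–(A3), the sequence $\{x_k\}$ has finite length and converges to a point $x_*$. Exactly one of the following holds.*

*(i) $c(x_*)\ne0$ and $A(x_*)c(x_*)=0$.*

*(ii) $c(x_*)=0$, and along a subsequence the vectors $\hat\lambda_k=\lambda_k+2\sigma_kc_k$ satisfy*

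$$g_k+A_k\hat\lambda_k\to0,\qquad \|\hat\lambda_k\|\,\|c_k\|\to0. \tag{25}$$

*In case (ii), relation (2) holds. If $A(x_*)$ has full column rank, then $x_*$ is stationary, $\sigma_k$ is eventually constant, and (2) holds as a full limit.*

*Proof.* Theorems 5 and 9 give finite length, convergence, and $A(x_*)c(x_*)=0$. Suppose that $c(x_*)=0$. By (10) and (11),

$$\|Z_kg_k\|\le\|g_k+A_k\hat\lambda_k\|\le\|G_k\|+Cw_k,\qquad \|\hat\lambda_k\|\|c_k\|\le Cw_k+2w_k^2.$$

If $\mathcal P$ is infinite, then $\|G_k\|<w_k\to0$ along $\mathcal P$, by Lemma 8. If $\mathcal P$ is finite, then $w_k\le\|G_k\|$ for large $k$, and $G_k\to0$ by Theorem 5. This proves (25) and (2). The last assertion follows from Theorems 5 and 6. $\square$

Alternative (i) cannot be omitted, since (1) has not been assumed feasible. Nor can (25) be replaced by stationarity of $x_*$, since the problem of minimizing $x$ subject to $x^2=0$ has no stationary point. By Theorem 5, $\sigma_k\to\infty$ on that problem, and Theorem 10 still applies.

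Condition (25) implies the complementary approximate KKT condition of [12]. It yields stationarity under the cone-continuity property of [26], and in particular when $A$ has constant rank near $x_*$.

## 4. Test Examples

In this section we replace (6) by

$$\|G_k\|<\sigma_k^{p}\|c_k\|,\qquad p\ge0. \tag{26}$$

The proofs of Theorems 5 and 6 remain valid for every $p\in[0,1)$, so the full rank theory does not single out an exponent. For degenerate constraints, Theorem 10 holds only with $p=1/2$.

**Theorem 11.** *Let $\mu\le1/2$, and let Algorithm 1 use (26) with $p\ne1/2$. There are a polynomial problem with one constraint, starting values $x_0,\sigma_0$, and positive definite matrices $B_k$ such that (A1)–(A3) hold, every trial step solves its subproblem exactly and is accepted, and the following occurs.*

*(a) If $p<1/2$, the sequence $\{x_k\}$ does not converge.*

*(b) If $p>1/2$, the sequence converges, but neither alternative of Theorem 10 holds.*

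*Proof.* For an integer $N$ to be chosen, put

$$s=s(\sigma)=(2N\sigma)^{-1/(2N-1)},\qquad \rho=2^{1/(2N-1)}.$$

*(a)* Fix $N\ge7$ with $(N-6)/(2N-1)>p$. For $x=(u,y,z)$, let

$$f(x)=-y+u^2y^6+(1-2u)(3y^2z^2-2z^3),\qquad c(x)=y^N.$$

We take $\sigma_0$ large. The symbols $o$ and $O$ refer to $\sigma\to\infty$, uniformly in $u\in[0,1]$.

Put $q=f+\sigma y^{2N}$. Here $H$ is a scalar, and $\psi-q=-Ny^{2N-1}(\partial_yf)/H$. By the bounds on $H$ in the proof of Lemma 2,

$$\|\nabla\psi-\nabla q\|=O(\sigma^{1/4}s^{2N-2})=o(s^N)\quad\text{on }[0,1]\times[0,3s]\times[0,1]. \tag{27}$$

All iterates below lie in this box and have $y\ge s/2$. When (26) fails, we have $\|G_k\|\ge(s/2)^N$. Consequently $G_k=\nabla q(x_k)+o(\|G_k\|)$, and the reductions of $\psi$ and $q$ along a step differ by $o(\|G_k\|\|d_k\|)$.

On each surface $z=iy^2$, $i\in\{0,1\}$, direct calculation gives

$$f=-y+(u-i)^2y^6,\qquad \nabla q=\big(2(u-i)y^6,\ -1+6(u-i)^2y^5+(y/s)^{2N-1},\ 0\big).$$

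The second component has a unique positive zero $Y=Y_i(u,\sigma)$. It satisfies $Y=s(1+o(1))$ and, by implicit differentiation, $\partial_uY=O(s^6)$. The curve $X_i(u,\sigma)=(u,Y,iY^2)$ therefore satisfies

$$\nabla q(X_i)=(2(u-i)Y^6,0,0),\qquad \partial_uX_i=(1,0,0)+o(1). \tag{28}$$

We start at $X_0(1/2,\sigma_0)$ and prescribe two kinds of steps.

*Steps along a curve.* At $X_i(u,\sigma)$, if (26) fails, move to $X_i(u-2(u-i)Y^6,\sigma)$. The derivative of $q$ along the curve is $2(u-i)Y^6$, and it changes by a factor $1+o(1)$ during this step. Hence $d_k=-G_k+o(\|G_k\|)$, and $\psi$ decreases by $(1+o(1))\|G_k\|\|d_k\|$.

While $\sigma$ is fixed, these steps reduce $|u-i|$ geometrically. By (27) and (28), the test (26) therefore holds after finitely many of them. At that moment $\|\nabla q\|\le2\sigma^pY^N$, and our choice of $N$ gives

$$|u-i|\le\sigma^pY^{N-6}=o(1). \tag{29}$$

*Steps between the curves.* Just after the parameter has been doubled to $\sigma$, the iterate is $X_i(u,\sigma/2)$. There $y=\rho s(1+o(1))$ and $G_k=(0,1,0)+o(1)$. Since $\sigma^py^N\to0$, the test (26) fails. Move to $X_{1-i}(u,\sigma)$.

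Then $d_k=(0,-(\rho-1)s,0)+o(s)$. Up to $o(s)$, the reduction of $\psi$ is

$$s\int_1^\rho(t^{2N-1}-1)\,dt\ge\frac{2N-1}{2}(\rho-1)^2s\ge\frac{\ln2}{2}(\rho-1)s.$$

For large $\sigma_0$, both kinds of steps thus reduce $\psi$ by at least $\|G_k\|\|d_k\|/3$. In both cases the angle between $d_k$ and $-G_k$ is $o(1)$, and

$$\|d_k\|=o(1),\qquad \|d_k\|\le(1+o(1))\|G_k\|,\qquad \|G_k\|/\|d_k\|=O(1/s).$$

It remains to check that Algorithm 1 can generate these steps. Define

$$B_k=\frac{G_kG_k^T}{-G_k^Td_k}+\frac{\|G_k\|}{\|d_k\|}\Big(I-\frac{d_kd_k^T}{\|d_k\|^2}\Big).$$

This matrix is positive definite, $B_kd_k=-G_k$, and $\|B_k\|=O(1/s)=O(\sigma_k)$. As long as no step has been rejected, $\|d_k\|\le\Delta_0\le\Delta_k$, so $d_k$ solves the subproblem. Since $\gamma\le1/4$, we have $R_k\le(1/2+o(1))\|G_k\|\|d_k\|$. Hence $\mathrm{Nr}_k\ge2/3-o(1)\ge\mu$, and every step is accepted.

The iterates therefore change curves infinitely often. By (29), both $(0,0,0)$ and $(1,0,0)$ are accumulation points.

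*(b)* Fix $N\ge2$ with $N/(2N-1)<p$. For $x=(u,y)$, let $f=u$ and $c=y^N$. Then $\lambda\equiv0$, $\|Zg\|\equiv1$, and

$$\nabla\psi=(1,\zeta),\qquad \zeta=(y/s)^{2N-1}.$$

Choose $\sigma_0$ so large that $2s(\sigma_0)\le\min\{1,\Delta_0\}$ and $\sigma^ps^N>\sqrt5$ for all $\sigma\ge\sigma_0$. Start at $(0,s(\sigma_0))$, where $\zeta=1$.

The test (26) holds whenever $1\le\zeta\le2$, and a penalty update doubles $\zeta$. When the test fails, take

$$\tau=(1-1/\rho)y/\zeta,\qquad B_k=I/\tau,\qquad d_k=-\tau G_k.$$

This step replaces $y$ by $y/\rho$ and halves $\zeta$. By induction, $\zeta\ge1$ throughout, and steps are taken only when $\zeta>2$. It follows that

$$\tau\le1,\qquad \|B_k\|\le C\sigma_k,\qquad \|d_k\|\le2(y-y/\rho)\le\Delta_0.$$

The reduction of $\psi$ is at least $\tau(1+\zeta^2/2)\ge\tau\|G_k\|^2/2=R_k$, so every step is accepted.

The path has length at most $2y_0$, and the iterates converge to some $(u_*,y_*)$. If $y_*>0$, the limit is infeasible and $A(x_*)c(x_*)\ne0$. If $y_*=0$, then (25) fails, because $\|Z_kg_k\|=1$ for all $k$. $\square$

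## 5. Conclusion

We have given a trust region algorithm, based on averaged values of a regularized Fletcher function, whose convergence theory needs no constraint qualification. Under (A1) and (A2), and for analytic or $C^2$ semialgebraic data, the whole sequence converges with finite length, even if the penalty parameter is unbounded. The limit is an infeasible stationary point of the constraint violation or an approximate KKT point. For general $C^2$ data with full rank, the penalty parameter stays bounded and the conclusion of [6] holds as a full limit. Among the tests (26), only $p=1/2$ gives the main theorem.

For degenerate constraints, we have proved that $\|Z_kg_k\|$ tends to zero only along a subsequence, and only when the limit is feasible. We have not tested the method numerically. Its rate of convergence, and the effect of the safeguard in (9) on Newton steps, remain to be studied.
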